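\documentclass[11pt]{amsart}
\usepackage[margin=1.05in]{geometry}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\Rplus}{\mathbb R_+}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Collusion-Proof Allocation of Divisible Goods]{Collusion-Proof Allocation of Divisible Goods under Additive Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study mechanisms that divide $m$ goods among $n$ agents with additive utilities, and that no agent and no pair of agents can profitably manipulate. We show that if such a mechanism treats the agents symmetrically, and $m$ exceeds a fixed polynomial in $n/\varepsilon$, then in the worst case it loses a factor $(1-\varepsilon)n$ in Pareto efficiency. Equal division, which ignores the reports, loses only $n$. The same factor is lost in social welfare when payments are allowed. Without payments, equal division is asymptotically optimal even in expectation, for independent goods drawn from any finitely supported distribution that is symmetric in the agents. If goods may be left unallocated, group strategy-proofness is compatible with a logarithmic loss once symmetry is dropped. It is compatible with symmetry, envy-freeness and a loss of $2+\varepsilon$ when the agents have a common quota no larger than the smallest supply.
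\end{abstract}

\maketitle

\section{Introduction}

Agents who share a resource often know one another, and two of them can coordinate their reports without any money changing hands. It is therefore natural to ask that an allocation mechanism withstand small coalitions as well as individuals. Schulman and Vazirani~\cite{SV} showed that this is possible under lexicographic preferences over goods. Their Synchronized Greedy mechanism, which generalizes Probabilistic Serial~\cite{BM}, is symmetric, envy-free and Pareto efficient, and it cannot be manipulated by a coalition whose total demand is at most the smallest supply. Their main open problem asks how much of this can be retained, approximately, when agents have utility functions.

Against individual manipulation a great deal can be retained. The Partial Allocation mechanism of Cole, Gkatzelis and Goel~\cite{CGG} is symmetric, strategy-proof, envy-free for additive utilities, and efficient up to a factor $e$, for any numbers of agents and goods. Our main result is that resistance to pairs changes this factor from $e$ to $n$. When there are many goods, a symmetric mechanism that withstands pairs does essentially no better than giving each agent $1/n$ of everything. This happens on random instances, and even on instances in which no two agents want the same good.

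\subsection*{Parameters of the problem}
There are $n\ge2$ agents and $m\ge2$ divisible goods. Good $j$ has supply $q_j>0$, and the agents have a common quota $r\in(0,\infty]$. An \emph{allocation} is a matrix $x\ge0$ with $\sum_i x_{ij}\le q_j$ and $\sum_j x_{ij}\le r$. Its row $x_i$ is the share of agent $i$. In~\cite{SV} quotas must be met exactly. Our negative results apply to such mechanisms too, while our positive results use the freedom to leave quotas unfilled.

\subsection*{Preferences and mechanisms}
Agent $i$ has a vector of values $u_i\in\Rplus^m$, and her utility for $x_i$ is $\ip{u_i}{x_i}$. It is convenient to measure utility per good, so we write
\[ \ip{v}{z}=\frac1m\sum_j v_jz_j, \qquad \|v\|=\frac1m\sum_j|v_j|. \]
A \emph{profile} $u$ is the matrix with rows $u_i$. Its $j$th \emph{column} lists the $n$ values of good $j$. A \emph{mechanism} assigns an allocation $x(u)$ to every profile in $\Rplus^{n\times m}$. Unless we say otherwise there are no payments. When payments $\pi_i(u)\in\mathbb R$ are allowed, they are subtracted from utility. We put
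\[ U_i(u)=\ip{u_i}{x_i(u)}-\pi_i(u). \]
Randomized mechanisms, including those for indivisible goods, are covered by passing to expected allocations and payments. Agents and coalitions then compare expected utilities.

\subsection*{Fairness, incentives and efficiency}
A mechanism is \emph{symmetric} if permuting the rows of $u$ permutes the numbers $U_i(u)$ in the same way. This is a condition on utilities only: ties between shares may be broken by the agents' names, and the names of the goods may be used freely. A mechanism is \emph{envy-free} if always $\ip{u_i}{x_i(u)}\ge\ip{u_i}{x_k(u)}$.

A mechanism is \emph{weakly group strategy-proof} if no coalition, whatever the others report, can make all of its members strictly better off by misreporting. It is \emph{pair-proof} if this holds for coalitions of one or two agents. Members of a coalition cannot transfer goods or money to one another. A mechanism without payments is \emph{group strategy-proof} if no coalition of agents with nonzero value vectors can make one member better off and none worse off. This is the notion used in~\cite{SV}, and it implies the other two.

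Following~\cite{ILWM}, a mechanism is \emph{$\alpha$-efficient} if at no profile is there an allocation $y$ with $\ip{u_i}{y_i}\ge\alpha\ip{u_i}{x_i(u)}$ for all $i$, one inequality being strict. \emph{Equal division}, $x_{ij}=q_j/n$, is feasible when $r\ge\sum_jq_j/n$. It is symmetric, group strategy-proof and $n$-efficient.

\subsection{Our results}
The following hold for every symmetric pair-proof mechanism when all $q_j=1$.
\begin{itemize}
\item Let the columns be drawn independently from a finitely supported distribution on $[0,1]^n$ that is symmetric in the agents. Then the expected utility of the best-off agent exceeds an agent's expected utility under equal division by at most $O(n^3m^{-1/8})$ (Theorem~\ref{thm.random}).
\item If $r\ge m/n$ and $m$ exceeds a fixed polynomial in $n/\varepsilon$, the mechanism is not $(1-\varepsilon)n$-efficient. It fails at a profile in which the agents want disjoint sets of goods (Theorem~\ref{thm.pareto}).
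\item For the same $m$, with no quota and with arbitrary payments allowed, there is a profile at which the mechanism obtains less than $(1+\varepsilon)/n$ of the optimal welfare (Theorem~\ref{thm.money}).
\end{itemize}
Equal division matches all three bounds asymptotically. These are the main results of the paper. They assume no continuity, non-bossiness, individual rationality, or full allocation of the goods.

By adapting known constructions we also show that the large quota and the symmetry are both needed. These mechanisms may leave goods unallocated.
\begin{itemize}
\item If $r\le\min_jq_j$, which is the hypothesis for strategy-proofness in~\cite{SV}, there is a symmetric, envy-free, $(2+\varepsilon)$-efficient mechanism that is group strategy-proof against coalitions of all sizes (Theorem~\ref{thm.small}).
\item For every $r$ there is a group strategy-proof mechanism, not symmetric, that is $6\ln(1+mn)$-efficient (Theorem~\ref{thm.serial}).
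\end{itemize}
Thus, with no quota and a suitable polynomial number of goods, a strategy-proof mechanism can be made symmetric at a constant loss, or collusion-proof at a logarithmic loss, but having both costs a factor of nearly $n$.

\subsection{Literature}
Zhou~\cite{Zhou} showed that exact efficiency, equal treatment of equals and strategy-proofness are incompatible in random assignment with utility functions. The results closest to ours in subject concern coalitions in ordinal random assignment. Bade~\cite{Bade} showed that no group strategy-proof, ex post efficient mechanism treats equals equally, and Aziz and Kasajima~\cite{AK} and Zhang~\cite{Zhang} proved related impossibilities for weaker notions of group strategy-proofness. These theorems rule out exact efficiency and leave open how much efficiency is lost.

Barber\`a and Jackson~\cite{BJ} showed that in exchange economies with classical preferences, strategy-proof rules that are anonymous, non-bossy and individually rational, and satisfy a condition on ties, trade only in fixed proportions. Their rules allocate all the goods, whereas disposal is the source of the positive results in~\cite{CGG}. Satterthwaite and Sonnenschein~\cite{SS} showed that smooth non-bossy strategy-proof mechanisms are locally hierarchical. The idea that incentive constraints prevent two agents from influencing each other goes back to their work, and Lemma~\ref{lem.rot} is a form of it that needs no smoothness.

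For auctions, strong limitations are known when colluders can make side payments~\cite{Schummer,GH}. Ron~\cite{Ron} proved that deterministic obviously strategy-proof auctions, with individual rationality and no negative transfers, cannot approximate welfare better than $\min\{m,n\}$ for additive bidders. Obvious strategy-proofness is a stronger requirement than pair-proofness, but her theorem does not assume symmetry, so it is incomparable with Theorem~\ref{thm.money}.

On the positive side, fairness, efficiency and group strategy-proofness are compatible for Leontief utilities~\cite{PPS} and for $0/1$ values~\cite{AY}. Halpern, Psomas and Zhang~\cite{HPZ} showed that for i.i.d.\ values and many goods, strategy-proof mechanisms without money obtain about $0.745$ of the optimal expected welfare. Averaging over the order of the agents makes their mechanisms symmetric, so Theorem~\ref{thm.random} fails if only individuals can deviate. Garg, Tao and V\'egh~\cite{GTV} proved that Probabilistic Serial is $(1+\ln n)$-efficient for unit demands, and Huang, Tao, Yang and Zhou~\cite{HTYZ} bounded the gains of coalitions under it and under other particular mechanisms.

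\section{Symmetric Pair-Proof Mechanisms on Random Instances}
\label{sec.random}

In this section and the next, all $q_j=1$. A distribution on $\mathbb R^n$ is \emph{exchangeable} if it is invariant under permutations of the coordinates. All our distributions have finite support, so no measurability is required of the mechanism. The bounds do not depend on the size of the support, and the constants in $O(\cdot)$ are absolute.

\begin{theorem}\label{thm.random}
Let $F$ be a finitely supported exchangeable distribution on $[0,1]^n$ whose coordinates have mean $\bar a$, and let the columns of $u$ be drawn independently from $F$. Every symmetric pair-proof mechanism without payments satisfies
\[ \E\max_iU_i(u)\le\frac{\bar a}{n}+O(n^3m^{-1/8}). \]
\end{theorem}

The idea is as follows. Suppose that two agents' values are shifted copies of one periodic function, with phases $s$ and $t$. By symmetry and concentration, both have utility close to a common number $f(s-t)$. If $f$ had a nonzero slope, each could misreport her phase slightly, at a second-order cost to herself and a first-order benefit to the other. So $f$ is flat, and for a suitable periodic function this says that an agent's share of a good, averaged over her own value, is the same whether the other agent's value is low or high. We then raise the other agents' values one at a time, until we reach a good that everybody values highly. The shares of that good sum to at most $1$. The comparisons are made on a small fraction of specially inserted goods, which we call probes and remove at the end.

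Fix a symmetric pair-proof mechanism. Payments are allowed until Section~\ref{sec.remove}. Set
\[ H=\lceil m^{1/8}\rceil\ge2,\qquad \eta=H^{-2},\qquad \kappa=31H/\sqrt m . \]
When $u$ is reported, an agent $i$ with true values $u'_i$ obtains $U_i(u)+\ip{u'_i-u_i}{x_i(u)}$, which is at least $U_i(u)-\|u_i'-u_i\|$. Hence, if $u$ and $u'$ differ only in row $i$, strategy-proofness gives
\begin{align}
U_i(u')&\ge U_i(u)+\ip{u'_i-u_i}{x_i(u)}, \label{eq.sp}\\
|U_i(u')-U_i(u)|&\le\|u'_i-u_i\|. \label{eq.lip}
\end{align}

\subsection{Concentration}
An agent's utility may depend discontinuously on the reports of others. Nevertheless it is concentrated when another agent is in the same position.

Call a random profile with values in $[0,H]$ \emph{balanced for $i,k$} if all rows other than $i$ and $k$ are fixed, the $m$ pairs $(u_{ij},u_{kj})$ are independent, and the distribution of each pair is invariant under swapping its two entries.

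\begin{lemma}\label{lem.conc}
If $u$ is balanced for $i,k$, then $U_i(u)$ and $U_k(u)$ have the same mean $v$, and $\E|U_l(u)-v|\le\kappa$ for $l\in\{i,k\}$.
\end{lemma}

\begin{proof}
Swapping rows $i$ and $k$ preserves the distribution of $u$. So by symmetry $U_i$ and $U_k$ have the same distribution.

We use McDiarmid's inequality~\cite{McD}: if a function $\phi$ of $m$ independent variables changes by at most $1/m$ when one variable changes, then $\Pr[\phi\le\E\phi-t]\le e^{-2mt^2}$ for $t\ge0$. For an event $A$, let $d_A(u)$ be the least fraction of columns in which $u$ differs from a profile in $A$. Taking $\phi=d_A$ and $t=\E d_A$ gives
\[ \E d_A\le\sqrt{\ln(1/\Pr A)/(2m)}. \]

Suppose that $\ell<h$ and that both $\Pr[U_i\le\ell]$ and $\Pr[U_i\ge h]$ are at least $\delta>0$. Consider the four events
\[ U_i\ge h,\qquad U_k\ge h,\qquad U_i\le\ell,\qquad U_k\le\ell . \]
The sum of the distances to them has mean at most $\lambda=4\sqrt{\ln(1/\delta)/(2m)}$. So there are profiles $u^1,u^2,u^3,u^4$, in the four events respectively, any two of which differ in at most $\lambda m$ columns.

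Let $u^+$ have row $i$ from $u^2$ and row $k$ from $u^1$. It differs from $u^1$ only in row $i$ and from $u^2$ only in row $k$. By \eqref{eq.lip}, both $U_i(u^+)$ and $U_k(u^+)$ are at least $h-\lambda H$. Similarly, let $u^-$ have row $i$ from $u^4$ and row $k$ from $u^3$. Both $U_i(u^-)$ and $U_k(u^-)$ are at most $\ell+\lambda H$. If the true profile is $u^-$ and the pair reports its rows of $u^+$, each member obtains at least $h-2\lambda H$. Pair-proofness therefore forces $h-\ell\le3\lambda H$, that is,
\[ \delta\le\exp\bigl(-m(h-\ell)^2/(72H^2)\bigr). \]

Let $c$ be a median of $U_i$. Taking $\ell=c$ or $h=c$ shows that, for $t>0$, each of $\Pr[U_i\ge c+t]$ and $\Pr[U_i\le c-t]$ is at most $\exp(-mt^2/(72H^2))$. Integrating, $\E|U_i-c|\le\sqrt{72\pi}\,H/\sqrt m$. Finally $\E|U_i-v|\le2\,\E|U_i-c|\le\kappa$.
\end{proof}

\subsection{Rotating the Values of Two Agents}
Define a trapezoid on the cyclic group $\Z_{4H}$ by
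\[ g(\omega)=\begin{cases}\omega&0\le\omega\le H,\\ H&H\le\omega\le2H,\\ 3H-\omega&2H\le\omega\le3H,\\ 0&3H\le\omega\le4H.\end{cases} \]
For $b\in[0,1]$ let $g_b=\max(g,b)$. We need two properties.
\begin{itemize}
\item[(a)] For uniform $\omega$ and any $s,t$, the distribution of $(g_b(\omega+s),g_b(\omega+t))$ is invariant under swapping the entries. Indeed $g_b(3H-\omega)=g_b(\omega)$, so the substitution $\omega\mapsto3H-s-t-\omega$ swaps them.
\item[(b)] For uniform $\omega$, $\E|g_b(\omega+1)-2g_b(\omega)+g_b(\omega-1)|=1/H$. Indeed, in one period the increments of $g_b$ move monotonically from $0$ to $1$, then to $-1$, then to $0$, for a total variation of $4$.
\end{itemize}

Fix agents $i\ne k$, the rows of all other agents, a set $R$ of goods, and numbers $b_j\in[0,1]$ for $j\in R$. For each $j\notin R$ draw $(u_{ij},u_{kj})$ from some swap-invariant distribution on $[0,H]^2$, and for each $j\in R$ draw a uniform $\omega_j\in\Z_{4H}$, all independently. For $s,t\in\Z_{4H}$ define the profile $u(s,t)$ by setting
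\[ u_{ij}=g_{b_j}(\omega_j+s),\qquad u_{kj}=g_{b_j}(\omega_j+t)\qquad(j\in R). \]
Denote its rows $i$ and $k$ by $u_i^s$ and $u_k^t$. Write $x_l(s,t)$ and $U_l(s,t)$ for the shares and utilities at this profile, and put $\gamma=|R|/(mH)$.

\begin{lemma}\label{lem.rot}
For all $s,t$ we have $\E\ip{u_i^{s+1}-u_i^s}{x_i(s,t)}\ge-8\kappa-4\gamma$.
\end{lemma}

\begin{proof}
By (a), each $u(s,t)$ is balanced for $i,k$ and has the same distribution as $u(t,s)$. This distribution depends only on $d=s-t$. Hence
\[ \E U_i(s,t)=\E U_k(s,t)=f(d) \]
for an even function $f$ on $\Z_{4H}$. Let $\Delta(d)=f(d+1)-f(d)$ and $M=\max_d\Delta(d)$. Since $\Delta(-d-1)=-\Delta(d)$, the minimum of $\Delta$ is $-M$.

Put $A^\pm=\ip{u_i^{s\pm1}-u_i^s}{x_i(s,t)}$ and $\Gamma_i=\|u_i^{s+1}-2u_i^s+u_i^{s-1}\|$. Then $A^++A^-\ge-\Gamma_i$, and $\E\Gamma_i=\gamma$ by (b). Together with \eqref{eq.sp}, this gives, at every outcome,
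\begin{equation}\label{eq.slope}
U_i(s,t)-U_i(s\mp1,t)-\Gamma_i\ \le\ A^\pm\ \le\ U_i(s\pm1,t)-U_i(s,t).
\end{equation}
The same holds for agent $k$ and shifts of $t$, with $\Gamma_k$ defined analogously. Taking expectations in \eqref{eq.slope},
\begin{equation}\label{eq.meanslope}
\Delta(d-1)-\gamma\le\E A^+\le\Delta(d).
\end{equation}

Now let the true profile be $u(s-1,t+1)$, and let the pair report $u_i^s,u_k^t$. By the left inequality in \eqref{eq.slope}, the gains of $i$ and $k$ are at least
\begin{align*}
&2U_i(s,t)-U_i(s+1,t)-U_i(s-1,t+1)-\Gamma_i,\\
&2U_k(s,t)-U_k(s,t-1)-U_k(s-1,t+1)-\Gamma_k,
\end{align*}
respectively. Let
\[ \theta=2f(d)-f(d+1)-f(d-2)=\Delta(d-2)+\Delta(d-1)-\Delta(d). \]
By Lemma~\ref{lem.conc}, the two gains are at least $\theta-N_i$ and $\theta-N_k$, where $N_i,N_k$ are nonnegative random variables with mean at most $4\kappa+\gamma$. At every outcome at least one of the gains is nonpositive, so $\theta\le N_i+N_k$. Therefore $\theta\le8\kappa+2\gamma$, for every $d$.

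Choose $d$ with $\Delta(d-2)=M$. Then $\Delta(d-1)\ge M-\gamma$ by \eqref{eq.meanslope}, and $\Delta(d)\le M$, so $\theta\ge M-\gamma$. It follows that $M\le8\kappa+3\gamma$. Returning to arbitrary $s,t$, inequality \eqref{eq.meanslope} gives $\E A^+\ge-M-\gamma\ge-8\kappa-4\gamma$.
\end{proof}

\subsection{Inserting the Probes}
Let $F$ be as in Theorem~\ref{thm.random}, with $\bar a>0$. Let $F_i$ be the distribution given by $F_i(a)=a_iF(a)/\bar a$. For $i\ne k$, let $P_{ik}$ be the distribution of the following random column $c$.
\begin{enumerate}
\item Independently draw $a$ from $F_i$, a uniform ordering of the agents other than $i$, and a uniform $\omega\in\Z_{4H}$. Let $T$ be the set of agents preceding $k$ in the ordering, and let $b=a_k$.
\item Set $c_l=H$ for $l\in T$, and $c_l=a_l$ for $l\notin T\cup\{i,k\}$.
\item Set $c_i=g_b(\omega)$ and $c_k=g_b(\omega+H)$.
\end{enumerate}
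As $\omega$ varies, $(c_i,c_k)$ travels around the boundary of the square $[b,H]^2$. By (a), $P_{ik}$ is invariant under swapping coordinates $i$ and $k$. Let $P$ be the average of the $n(n-1)$ distributions $P_{ik}$, and let
\[ \mu=(1-\eta)F+\eta P. \]
Both $P$ and $\mu$ are exchangeable.

\begin{prop}\label{prop.probe}
Let the columns of $u$ be drawn independently from $\mu$. Every symmetric pair-proof mechanism, with or without payments, satisfies
\[ \E\sum_i\ip{u_i}{x_i(u)}\le\bar a+O(n^4m^{-1/8}). \]
\end{prop}

\begin{proof}
For $c$ in the support of $\mu$, let
\[ X_i(c)=\frac1m\sum_j\E\bigl[x_{ij}(u)\mid\text{column $j$ equals $c$}\bigr]. \]
Then $X_i(c)\ge0$ and $\sum_iX_i(c)\le1$. We also write $X_i(t,z)$, where $t=c_i$ and $z=c_{-i}$ is the vector of the other agents' values.

\emph{Step 1: $X_i(t,z)$ is nondecreasing in $t$ on the support.} Let $c=(t,z)$ and $c'=(t',z)$ be in the support, with $t<t'$, and let $\delta=\min(\mu(c),\mu(c'))$. Form $u'$ from $u$ by independently changing each column equal to $c$ into $c'$ with probability $\delta/\mu(c)$, and each column equal to $c'$ into $c$ with probability $\delta/\mu(c')$. Then $u'$ has the distribution of $u$ and differs from it only in row $i$. Taking expectations in \eqref{eq.sp} gives $0\ge\delta(t'-t)(X_i(c)-X_i(c'))$.

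\emph{Step 2: raising the value of one other agent.} For a set $T$ not containing $i$, let $a^T$ be $a_{-i}$ with the coordinates in $T$ raised to $H$. Define
\[ \psi_i(z)=\frac1H\sum_{t=1}^HX_i(t,z). \]
We use this only for $z=a^T$ with $a$ in the support of $F_i$. All the columns in the sum then lie in the support of $P$. Let $w=\eta/(n(n-1))$. We claim that, for $(a,T)$ drawn as in $P_{ik}$,
\begin{equation}\label{eq.step}
\E\bigl[\psi_i(a^T)-\psi_i(a^{T\cup\{k\}})\bigr]\le\xi,\qquad\text{where }\ \xi=\frac{17}H+\frac{32\kappa}w .
\end{equation}

Write $\mu=wP_{ik}+(1-w)\nu$. The distribution $\nu$ is invariant under swapping coordinates $i$ and $k$, because $\mu$ and $P_{ik}$ are. Generate $u$ by placing each good in a set $R$ independently with probability $w$, and drawing the columns in $R$ from $P_{ik}$ and the others from $\nu$. Condition on $R$, on the pairs $(a,T)$ drawn for the goods in $R$, and on all rows other than $i$ and $k$. We are then in the setting of Lemma~\ref{lem.rot}, with $u=u(0,H)$. Apply the lemma and remove the conditioning. Since $\E\gamma=w/H$, we obtain
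\[ \frac1m\,\E\sum_{j\in R}\bigl(g_{b_j}(\omega_j+1)-g_{b_j}(\omega_j)\bigr)x_{ij}(u)\ge-8\kappa-\frac{4w}H. \]
The random choices made for good $j$ determine its column and are independent of all other columns. So the left side equals
\[ w\,\E\bigl[(g_b(\omega+1)-g_b(\omega))\,X_i(c)\bigr], \]
with $a,T,\omega,c$ drawn as in $P_{ik}$.

Fix $a$ and $T$, and write $z=a^T$ and $z'=a^{T\cup\{k\}}$. The increment $g_b(\omega+1)-g_b(\omega)$ vanishes except when $0\le\omega<H$, where $c_{-i}=z'$, or when $2H\le\omega<3H$, where $c_{-i}=z$. The sum over all $4H$ values of $\omega$ is therefore
\[ (1-b)X_i(b,z')+\sum_{t=1}^{H-1}X_i(t,z')-\sum_{t=1}^HX_i(t,z)+bX_i(1,z)\ \le\ H\psi_i(z')-H\psi_i(z)+1 . \]
Hence $\frac w4\bigl(\E[\psi_i(z')-\psi_i(z)]+\frac1H\bigr)\ge-8\kappa-\frac{4w}H$, which is \eqref{eq.step}.

\emph{Step 3: raising all the values.} Sum \eqref{eq.step} over $k\ne i$. For each $a$ and each ordering of the agents other than $i$, the sum telescopes. Thus
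\[ \E_{a\sim F_i}\psi_i(a_{-i})\le\psi_i(H,\dots,H)+n\xi . \]
Let $\mathbf H$ be the column with all $n$ entries equal to $H$. By Step 1, $\psi_i(H,\dots,H)\le X_i(\mathbf H)$. Also by Step 1, $X_i(a)\le\psi_i(a_{-i})$, because $a_i\le1$. Therefore
\[ \E_{a\sim F}[a_iX_i(a)]=\bar a\,\E_{a\sim F_i}X_i(a)\le\bar a\,(X_i(\mathbf H)+n\xi). \]
Now sum over $i$, using $\sum_iX_i(\mathbf H)\le1$. Since $\sum_ic_iX_i(c)\le H$ for every column $c$ in the support,
\[ \E\sum_i\ip{u_i}{x_i(u)}=\E_{c\sim\mu}\sum_ic_iX_i(c)\le\bar a(1+n^2\xi)+\eta H. \]
Finally $\eta H=1/H\le m^{-1/8}$ and $\kappa/w\le31n^2H^3/\sqrt m=O(n^2m^{-1/8})$.
\end{proof}

\subsection{Removing the Probes}\label{sec.remove}
The probes alter the reports of all agents at once, so \eqref{eq.lip} alone does not allow us to remove them. We use pair-proofness once more.

\begin{proof}[Proof of Theorem~\ref{thm.random}]
The case $\bar a=0$ is trivial, so assume $\bar a>0$. Form $u'$ from $u$ by replacing each column, independently with probability $\eta$, by a fresh draw from $P$. The columns of $u'$ are independent draws from $\mu$, and $\E\|u_l-u'_l\|\le\eta H$ for each agent $l$. The joint distribution of corresponding columns of $u$ and $u'$ is invariant under permutations of the agents.

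For a set $S$ of agents, let $u^S$ have the rows of $u'$ in $S$ and the rows of $u$ elsewhere. By symmetry, $\E U_l(u^S)$ depends only on $s=|S|$ and on whether $l\in S$. Call it $v_s^{\rm in}$ if $l\in S$ and $v_s^{\rm out}$ otherwise.

Let $s\le n-2$, take distinct $i,k\notin S$, and put $S'=S\cup\{i,k\}$. Condition on the rows of $u^S$ other than $i$ and $k$, which are also rows of $u^{S'}$. Each of $u^S$ and $u^{S'}$ is then balanced for $i,k$. Let $v$ and $v'$ be the respective means given by Lemma~\ref{lem.conc}. If the true profile is $u^{S'}$ and the pair reports $u_i,u_k$, then member $l$ gains at least $v-v'-N_l$, where
\[ N_l=|U_l(u^S)-v|+|U_l(u^{S'})-v'|+\|u_l-u_l'\|. \]
By pair-proofness, $v-v'\le N_i+N_k$ at every outcome. Taking expectations,
\[ v_s^{\rm out}\le v_{s+2}^{\rm in}+4\kappa+2\eta H. \]
By \eqref{eq.lip} we also have $|v_{s+1}^{\rm in}-v_s^{\rm out}|\le\eta H$ for $0\le s\le n-1$. Thus $v_s^{\rm out}\le v_{s+1}^{\rm out}+4\kappa+3\eta H$ for $0\le s\le n-2$, and
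\[ v_0^{\rm out}\le v_n^{\rm in}+n(4\kappa+3\eta H). \]
There are no payments, so Proposition~\ref{prop.probe} gives $v_n^{\rm in}\le\bar a/n+O(n^3m^{-1/8})$.

Lastly, conditioning on the other rows and applying Lemma~\ref{lem.conc} gives $\E|U_k(u)-U_1(u)|\le2\kappa$ for each $k$. Hence $\E\max_kU_k(u)\le v_0^{\rm out}+2n\kappa$. Since $\kappa$ and $\eta H$ are $O(m^{-1/8})$, the theorem follows.
\end{proof}

\section{Worst-Case Efficiency}
In this section $F$ is the uniform distribution on the $n$ unit vectors. Each good is then wanted by exactly one agent, and $\bar a=1/n$. Throughout, $0<\varepsilon<1$ and $C$ is a sufficiently large absolute constant. We have not tried to optimize the exponents.

\subsection{Pareto Efficiency}
\begin{theorem}\label{thm.pareto}
Let all $q_j=1$, let $r\ge m/n$, and let $m\ge Cn^{40}/\varepsilon^8$. No symmetric pair-proof mechanism without payments is $(1-\varepsilon)n$-efficient. More precisely, there is a $0/1$ profile with exactly one $1$ in each column, at which some allocation gives every agent more than $(1-\varepsilon)n$ times her utility under the mechanism.
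\end{theorem}

\begin{proof}
Let $\delta=\varepsilon/3$ and draw the columns from $F$. By Theorem~\ref{thm.random}, $\E\max_iU_i\le(1+\delta)/n^2$. By Chebyshev's inequality, the probability that some agent wants fewer than $(1-\delta)m/n$ goods is at most $n^2/(\delta^2m)\le\delta$. Utilities are nonnegative, so there is a profile at which every agent wants at least $(1-\delta)m/n$ goods and
\[ \max_iU_i\le\frac{1+\delta}{(1-\delta)n^2}. \]
Give each agent $(1-\delta)m/n$ units of the goods she wants. Her utility is then $(1-\delta)/n$, and $(1-\delta)^2/(1+\delta)>1-\varepsilon$. (If $r=m/n$ and quotas must be met exactly, fill them with the remaining goods.)
\end{proof}

Restricting a mechanism to fewer reports preserves symmetry and pair-proofness. So the theorem also holds on any domain of utility functions that contains the additive ones.

\subsection{Welfare with Payments}
\begin{theorem}\label{thm.money}
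Let all $q_j=1$, let $r=\infty$, and let $m\ge Cn^{40}/\varepsilon^8$. For every symmetric pair-proof mechanism with payments there is a profile $u$ such that
\[ \sum_i\ip{u_i}{x_i(u)}<\frac{1+\varepsilon}n\,\max_y\sum_i\ip{u_i}{y_i}, \]
where the maximum is over all allocations.
\end{theorem}

\begin{proof}
Draw the columns from the distribution $\mu$ built from $F$. By Proposition~\ref{prop.probe}, the left side has mean at most $(1+\varepsilon/3)/n$. The maximum equals $\frac1m\sum_j\max_iu_{ij}$, which has mean at least $1-\eta\ge1-\varepsilon/4$. So the right side has mean at least $(1+\varepsilon/2)/n$, and the inequality holds at some profile.
\end{proof}

Equal division, with no payments, always obtains at least $1/n$ of the optimal welfare.

\section{Necessity of the Hypotheses}
We return to arbitrary supplies, without payments. Call an agent \emph{active} if her report is nonzero, and let $n'$ be the number of active agents. The mechanisms below give nothing to inactive agents and positive utility to active ones. To show that they are $\alpha$-efficient it suffices to prove that, for every allocation $y$,
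\begin{equation}\label{eq.cert}
\sum_{i\text{ active}}\frac{\ip{u_i}{y_i}}{U_i(u)}\le\alpha n'.
\end{equation}
The standard device of mixing in a strictly truthful rule lets us work with the weak form of group strategy-proofness.

\begin{lemma}\label{lem.mix}
Suppose that a weakly group strategy-proof mechanism satisfies \eqref{eq.cert} and is unaffected by multiplying any report by a positive number. For every $\delta\in(0,1)$ there is a group strategy-proof mechanism satisfying \eqref{eq.cert} with $\alpha/(1-\delta)$ in place of $\alpha$. It is symmetric and envy-free if the original mechanism is.
\end{lemma}

\begin{proof}
Let $\beta=\min(r,\min_jq_j)/(mn)$. Let $z_i=\beta u_i/\|u_i\|_2$ for active agents, where $\|\cdot\|_2$ is the Euclidean norm, and let $z_i=0$ for the others. The rule $z$ is feasible, symmetric and envy-free. Use the allocation $(1-\delta)x+\delta z$. Only group strategy-proofness needs checking.

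Suppose that a coalition of agents with nonzero values deviates and no member loses. Let $S$ be the set of members whose reports are not positive multiples of their true values. By the Cauchy--Schwarz inequality each member of $S$ strictly loses under $z$, so she strictly gains under $x$. The other members' reports do not affect the outcome. Weak group strategy-proofness therefore forces $S$ to be empty, and then nobody gains.
\end{proof}

\subsection{Small Quotas}
The mechanism in the next proof is the Strong Demand Matching mechanism of~\cite{CGG}, adapted to general supplies. Its resistance to coalitions follows the argument for minimum equilibrium prices, which goes back to Demange and Gale~\cite{DG}.

\begin{theorem}\label{thm.small}
Let $r<\infty$ and $\rho=\max(1,r/\min_jq_j)$. For every $\varepsilon>0$ there is a symmetric, envy-free, group strategy-proof mechanism that is $(1+\rho+\varepsilon)$-efficient. It may leave quotas unfilled.
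\end{theorem}

\begin{proof}
Choose units so that $\min(r,\min_jq_j)=1$. Then $r=\rho$ and all $q_j\ge1$. For $p\in[1,\infty)^m$ and an active agent $i$, let $D_i(p)$ be the set of goods maximizing $u_{ij}/p_j$. Call $p$ \emph{admissible} if each active agent $i$ can be assigned to one good of $D_i(p)$ so that at most $p_jq_j$ agents are assigned to each good $j$. The set of admissible vectors is closed and contains $(n,\dots,n)$. Let $p$ minimize $\sum_jp_j$ over this set. Choose an assignment by a fixed rule depending only on $p$ and the sets $D_i(p)$, and give each agent $1/p_j$ units of her assigned good $j$. This is feasible and envy-free, and $mU_i=\max_ju_{ij}/p_j$.

Let $c_j=\lceil p_jq_j\rceil-1$ and $c(J)=\sum_{j\in J}c_j$. Let $N(J)$ be the set of active agents $i$ for whom $D_i(p)$ meets $J$. We claim that
\begin{equation}\label{eq.hall}
|N(J)|>c(J)\quad\text{for every nonempty }J\subseteq\{j:p_j>1\}.
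\end{equation}
Suppose that $J$ is an inclusion-minimal counterexample. For nonempty $J'\subseteq J$, the number of agents in $N(J)$ with $D_i(p)\cap J\subseteq J'$ is
\[ |N(J)|-|N(J\setminus J')|\le c(J)-c(J\setminus J')=c(J'). \]
By Hall's theorem, each $i\in N(J)$ can be assigned to a good in $D_i(p)\cap J$, with at most $c_j$ agents at good $j$. Multiply the prices in $J$ by a common factor slightly less than $1$. Agents in $N(J)$ now demand exactly $D_i(p)\cap J$, and the other agents can keep their assignments. Since $c_j<p_jq_j$, the new vector is admissible. This contradicts the choice of $p$ and proves \eqref{eq.hall}.

Next let $p'$ be admissible for a profile $u'$, with a corresponding assignment, and let $J=\{j:p'_j<p_j\}$. At most $c(J)$ agents are assigned to $J$. So by \eqref{eq.hall}, if every agent of $N(J)$ is assigned to $J$, then $J$ is empty. An agent of $N(J)$ with $u'_i=u_i$ is assigned to $J$, since her best ratio inside $J$ has increased and no ratio outside $J$ has.

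Taking $u'=u$ shows that $p$ is the coordinatewise least admissible vector. It is therefore unique, and the mechanism is symmetric and unaffected by rescaling reports. Now suppose that $p'$ results from a deviation in which every member of a coalition strictly gains. Each member is assigned to a good whose price has fallen. So $J$ is nonempty and every agent of $N(J)$ is assigned to $J$, which is impossible. Hence the mechanism is weakly group strategy-proof.

For efficiency, note that $(p_j-1)q_j\le p_jq_j-1\le c_j$. By \eqref{eq.hall}, $\sum_j(p_j-1)q_j\le n'$. For every allocation $y$,
\[ \sum_{i\text{ active}}\frac{\ip{u_i}{y_i}}{U_i}\le\sum_{i\text{ active}}\sum_jp_jy_{ij}\le n'r+\sum_j(p_j-1)q_j\le(1+\rho)n'. \]
Lemma~\ref{lem.mix}, with small $\delta$, completes the proof.
\end{proof}

Theorem~\ref{thm.pareto}, with $r=m/n$ and $m$ polynomial in $n$, shows that any such guarantee depending only on $\rho$ must grow at least as a positive power of $\rho$.

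\subsection{Mechanisms without Symmetry}
Here we use the exponentially increasing prices of online packing~\cite{AAP,BGN}.

\begin{theorem}\label{thm.serial}
For all supplies and every $r\in(0,\infty]$, there is a group strategy-proof mechanism that is $6\ln(1+mn)$-efficient. It may leave goods unallocated.
\end{theorem}

\begin{proof}
Let $L=\ln(1+mn)\ge1$, and start with $s_j=1/m$ for every good. Visit the active agents in order of their indices. Each receives amounts $z_jq_j$ of the goods, where $z\in\Rplus^m$ maximizes her reported utility subject to
\[ \sum_jz_jq_j\le r,\qquad\sum_js_j(e^{Lz_j}-1)\le1 . \]
Ties are broken lexicographically. Then each $s_j$ is multiplied by $e^{Lz_j}$.

Each agent increases $\sum_js_j$ by at most $1$. So the final values $s_j^*$ satisfy $\sum_js_j^*\le1+n'$ and $s^*_j\le1/m+n=e^L/m$. The second inequality says that no good is overallocated. The first member of any coalition faces the same constraints as under truthful reporting, so she cannot strictly gain. Thus the mechanism is weakly group strategy-proof. It is also unaffected by rescaling reports.

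Let $y$ be an allocation and put $b_i=\sum_js^*_jy_{ij}/q_j$. Since $e^t-1\le2t$ on $[0,1]$, agent $i$ could have taken the share $y_i/(L(1+2b_i))$. Hence $\ip{u_i}{y_i}/U_i\le L(1+2b_i)$. If $n'\ge1$ then $\sum_ib_i\le\sum_js_j^*\le2n'$, so \eqref{eq.cert} holds with $\alpha=5L$. Apply Lemma~\ref{lem.mix} with $\delta=1/6$.
\end{proof}

Averaging this mechanism over all orders of the agents makes it symmetric, and preserves both strategy-proofness and, by convexity, inequality \eqref{eq.cert}. For large $n$ and suitable $m$ and $r$, Theorem~\ref{thm.pareto} shows that the average can be manipulated by a pair.

\section{Discussion}
For symmetric mechanisms with a common quota and free disposal, the ratio of quota to supply governs the cost of resisting collusion under additive utilities. The cost is a constant when this ratio is bounded, and it rises to the trivial factor $n$ when the ratio is a large enough polynomial in $n$. We do not know the correct power of the ratio in between.

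The main question left open is whether symmetry can be replaced by envy-freeness in Theorem~\ref{thm.pareto}. Our proof needs two agents in symmetric positions to have the same distribution of utility, and envy-freeness does not provide this.

Theorem~\ref{thm.small} also falls short of the full model of~\cite{SV} in two respects: it uses a common quota, and it may leave quotas unfilled. It remains open whether a symmetric pair-proof mechanism can be $O(1)$-efficient when $m=n$, all $q_j=r=1$, and every good must be fully allocated.

\begin{thebibliography}{99}
\bibitem{AAP} B. Awerbuch, Y. Azar and S. Plotkin. Throughput-competitive on-line routing. In \emph{Proc. FOCS}, 1993.
\bibitem{AK} H. Aziz and Y. Kasajima. Impossibilities for probabilistic assignment. \emph{Social Choice and Welfare} 49, 2017.
\bibitem{AY} H. Aziz and C. Ye. Cake cutting algorithms for piecewise constant and piecewise uniform valuations. In \emph{Proc. WINE}, 2014.
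\bibitem{Bade} S. Bade. Fairness and group-strategyproofness clash in assignment problems. \emph{Journal of Economic Theory} 165, 2016.
\bibitem{BJ} S. Barber\`a and M. O. Jackson. Strategy-proof exchange. \emph{Econometrica} 63, 1995.
\bibitem{BGN} Y. Bartal, R. Gonen and N. Nisan. Incentive compatible multi unit combinatorial auctions. In \emph{Proc. TARK}, 2003.
\bibitem{BM} A. Bogomolnaia and H. Moulin. A new solution to the random assignment problem. \emph{Journal of Economic Theory} 100, 2001.
\bibitem{CGG} R. Cole, V. Gkatzelis and G. Goel. Mechanism design for fair division: allocating divisible items without payments. In \emph{Proc. EC}, 2013. arXiv:1212.1522.
\bibitem{DG} G. Demange and D. Gale. The strategy structure of two-sided matching markets. \emph{Econometrica} 53, 1985.
\bibitem{GTV} J. Garg, Y. Tao and L. A. V\'egh. Tight efficiency bounds for the probabilistic serial and related mechanisms. arXiv:2507.03359.
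\bibitem{GH} A. V. Goldberg and J. D. Hartline. Collusion-resistant mechanisms for single-parameter agents. In \emph{Proc. SODA}, 2005.
\bibitem{HPZ} D. Halpern, A. Psomas and S. Zhang. Truthful fair division under stochastic valuations. arXiv:2602.12359.
\bibitem{HTYZ} H. Huang, B. Tao, M. Yang and S. Zhou. Incentive analysis of collusion in fair division. arXiv:2510.01689.
\bibitem{ILWM} N. Immorlica, B. Lucier, G. Weyl and J. Mollner. Approximate efficiency in matching markets. In \emph{Proc. WINE}, 2017.
\bibitem{McD} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, Cambridge University Press, 1989.
\bibitem{PPS} D. C. Parkes, A. D. Procaccia and N. Shah. Beyond dominant resource fairness: extensions, limitations, and indivisibilities. In \emph{Proc. EC}, 2012.
\bibitem{Ron} S. Ron. Impossibilities for obviously strategy-proof mechanisms. In \emph{Proc. SODA}, 2024.
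\bibitem{SS} M. A. Satterthwaite and H. Sonnenschein. Strategy-proof allocation mechanisms at differentiable points. \emph{Review of Economic Studies} 48, 1981.
\bibitem{SV} L. J. Schulman and V. V. Vazirani. Allocation of divisible goods under lexicographic preferences. arXiv:1206.4366.
\bibitem{Schummer} J. Schummer. Manipulation through bribes. \emph{Journal of Economic Theory} 91, 2000.
\bibitem{Zhang} J. Zhang. Efficient and fair assignment mechanisms are strongly group manipulable. \emph{Journal of Economic Theory} 180, 2019.
\bibitem{Zhou} L. Zhou. On a conjecture by Gale about one-sided matching problems. \emph{Journal of Economic Theory} 52, 1990.
\end{thebibliography}

\end{document}
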